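# Physical State Reconstruction for Overparameterized Linear Systems with an Unknown Exosystem and Noise: Uniform Error Bounds and Their Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The physical state of an uncertain, minimal, single-input single-output linear system is reconstructed from noisy data, under a harmonic disturbance generated by an unknown exosystem of order at most $m$. The input is finitely exciting. The physical coordinates and the disturbance direction are assumed to be locally Lipschitz functions of the transfer function coefficients. The normalized disturbance channel is assumed to have gain at least $1/\beta$ at the disturbance frequencies. A finite-dimensional observer is proposed that: (*i*) converges exponentially on bounded noise-free trajectories, for any relative degree and without identifying the exosystem; (*ii*) has, up to a transient, an error of at most $K\beta$ times the noise plus a term proportional to the signal size and to the noise-to-excitation ratio. The constant $K$ does not depend on the number, amplitudes or separation of the harmonics. The bound holds when that ratio is small, and globally for compact families of plants. For compact families whose undamped modes are controllable from the disturbance, both structural assumptions are also necessary for a finite noise gain, and no exact observer has a gain of smaller order than $\beta$.

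## I. Introduction

Classical adaptive observers [2] estimate the state of a canonical realization, which usually has no physical meaning. Glushchenko and Lastochkin recovered the physical state of overparameterized systems, first without disturbances [3] and then with a known exosystem [4]. Using a parametrization of Pyrkin, Bobtsov, Ortega and Isidori [5], they obtained in [1] exponential convergence under finite excitation with an unknown exosystem.

That result is the starting point here. It assumes exact measurements, a disturbance channel of full relative degree, and a problem-specific reduction of the regressor. It also identifies the exosystem, so its excitation level degenerates when a harmonic fades or two frequencies merge.

Related work with noise falls into two groups. The first identifies unknown plants under persistent excitation, using independence between the noise and part of the regressor [6] or a threshold test for redundant parameters [7]. The second treats unknown harmonics that are measured directly [8] or act on a known plant [9]. Neither group gives a bound for the physical state of an unknown plant that is uniform over exosystems under finite excitation.

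Theorem 1 below gives such a bound, and removes the relative degree and regressor reduction requirements of [1]. Theorem 2 shows, for compact families whose undamped modes are controllable from the disturbance, exactly when a finite noise gain is possible. One assumption not listed in [1] is added: the plant is controllable from its input.

Several ideas are borrowed.

- The filters and the memory matrix follow [2]. The mixing step is a variant of [11], in the spirit of total least squares. The common factor structure of overparameterized models is well known, see [7].
- Fitting a norm-constrained filter instead of estimating frequencies, and commuting it with an ideal filter in the analysis, goes back to Nemirovski's work on denoising, see [10]. Bounded interpolating filters also appear in [9].
- The lower bounds disguise noise as a legitimate signal, as Levant did for differentiators [12].

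**Notation and Definitions.** Let $p=d/dt$. A polynomial is identified with its coefficient vector, and $|\cdot|$ is the Euclidean norm. $F[w]$ is the zero-state response of a filter $F$ to $w$. If
$$F(i\omega)=F(\infty)+\int_{\mathbb R}h_F(t)e^{-i\omega t}dt,$$
then $\|F\|_1=|F(\infty)|+\int|h_F|$ and $\|F\|_\infty=\sup_\omega|F(i\omega)|$. The norm $\|\cdot\|_1$ is submultiplicative.

$\mathcal F_\ell$ is the space of real filters $q(p)/(p+1)^\ell$ with $\deg q\le\ell$. These are the real polynomials of degree at most $\ell$ in $\zeta=(1-p)/(1+p)$. For $R\in\mathcal F_\ell$, $|R|$ is the norm of the coefficients in powers of $\zeta$, so $|R|\le\|R\|_\infty\le\|R\|_1$.

A real proper rational $F$ of degree at most $\kappa$ without imaginary poles satisfies
$$\|F\|_1\le(2\kappa+1)\|F\|_\infty .\tag{1}$$
Indeed, the $L^1$ norm of the impulse response of a stable strictly proper system is at most twice the sum of its Hankel singular values [13, Ch. 4]. Apply this to the stable and antistable parts of $F$. Their Hankel operators are compressions of convolution by $F$, and so have norm at most $\|F\|_\infty$.

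**Definition 1.** *Fix a continuous nonincreasing weight $k:[0,\infty)\to[0,1]$ with $k(0)>0$, for example $k=e^{-t}$. For $\lambda>0$ put*
$$\|w\|_{2,t}^2=\int_0^tk|w|^2d\tau,\qquad \|w\|_{\lambda,t}=\sup_{0\le\tau\le t}e^{-\lambda(t-\tau)}|w(\tau)|.$$

**Definition 2.** *Let $L=(p+1)^N$. The excitation level of order $2N$ of an input $u$ is*
$$\alpha(t)=\min\Big\{\big\|\tfrac{q}{L^2}[u]-h_{r/L^2}\big\|_{2,t}^2:\ |q|=1,\ \deg q,\deg r<2N\Big\}.\tag{2}$$
*The input is finitely exciting ($u\in\mathrm{FE}$) if $\alpha(t_e)>0$ for some $t_e$.*

The function $\alpha$ is nondecreasing. If $\alpha(t)=0$, applying $L^2(p)$ shows that $q(p)u=0$ on $\{0<\tau<t:k(\tau)>0\}$. Hence a sum of $N$ sinusoids with distinct positive frequencies is FE, and so is any input with a jump inside that interval.

## II. Problem Statement

Consider the system
$$\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta+f,\qquad y=C^{\mathrm T}x+v,\qquad x(0)=x_0,\tag{3}$$
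with $x\in\mathbb R^n$ and scalar $u,y,\delta$. The mappings $A,B,D$, the vector $C$ and the set $D_\theta\ni\theta$ are known. Only $u$ and $y$ are measured. No bound on the noise $v$ or on the unmodeled perturbation $f$ is known.

**Assumption 1.** *The signals $u,v,f$ are measurable and locally bounded. The input may be generated by feedback.*

**Assumption 2.** *For all $\theta\in D_\theta$, the triple $(A,B,C^{\mathrm T})$ is minimal and $D\ne0$.*

**Assumption 3.** *The disturbance is a real sum $\delta=\sum_jc_je^{i\omega_jt}$ of at most $m$ terms with distinct $\omega_j\in\mathbb R$. Only $m\ge1$ is known.*

These are the bounded outputs of exosystems of order at most $m$ with imaginary spectrum. Throughout, $N=n+m$.

The *compact case* means that $D_\theta$ is compact and $A,B,D$ are continuous. Positive constants $K,c$ may change from line to line and depend only on the plant family and on $\theta$. In particular, they do not depend on $m$, on the number $\beta$ introduced below, on $x_0$ or on any signal. Constants $K_m,c_m$ may also depend on $m$. In the compact case all these constants are independent of $\theta$.

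The goal is an observer whose error $\tilde x=\hat x-x$ decays exponentially when $v=0$ and $f=0$, and otherwise obeys a bound linear in $v,f$ that is uniform over exosystems.

## III. Main Result

Let $\xi=Tx$ be the state of the observer canonical form, and let $T_I=T^{-1}$:
$$\dot\xi=A_0\xi+\psi_aC_0^{\mathrm T}\xi+\psi_bu+\psi_d\delta+Tf,\qquad y=C_0^{\mathrm T}\xi+v.$$
Here $A_0$ is the upper shift matrix and $C_0=e_1$. Rescale $D$ and $\delta$ so that $|\psi_d|=1$. Put $\psi=\mathrm{col}\{\psi_a,\psi_b\}$ and
$$a=p^n-\sum_j\psi_{aj}p^{n-j},\qquad b=\sum_j\psi_{bj}p^{n-j},\qquad d=\sum_j\psi_{dj}p^{n-j}.$$
The *normalized disturbance channel* is $\mathcal D=d/(p+1)^{n-1}$. By the Cauchy–Schwarz inequality, $\|\mathcal D\|_\infty\le|\psi_d|=1$.

**Hypothesis A.** *There is a locally Lipschitz map $\Phi$ on $\psi(D_\theta)$ with $\Phi(\psi(\theta))=\big(T_I(\theta),\psi_d(\theta)\psi_d^{\mathrm T}(\theta)\big)$.*

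**Hypothesis B.** *A number $\beta\ge1$ is known such that $|\mathcal D(i\omega_j)|\ge1/\beta$ for all disturbance frequencies.*

In the setting of [1], $\psi_d=\pm e_n$. Hypothesis A then follows from Hypothesis 2 of [1] whenever the mappings there are polynomial, as in its example. Hypothesis B becomes the frequency bound $(1+\omega_j^2)^{(n-1)/2}\le\beta$. It is not needed without noise, see Theorem 1(c).

Choose $\psi_\Lambda$ so that $A_\Lambda=A_0+\psi_\Lambda C_0^{\mathrm T}$ has characteristic polynomial $\Lambda=(p+1)^n$. Put $V=(pI-A_\Lambda)^{-1}$ and $\mathcal H=(p+1)V\psi_d$, so that $C_0^{\mathrm T}\mathcal H=\mathcal D$. For a constant trial vector $\psi'$ with polynomials $a',b'$, define
$$\bar\xi_{\psi'}=V(\psi_a'-\psi_\Lambda)[y]+V\psi_b'[u],\qquad w_{\psi'}=y-C_0^{\mathrm T}\bar\xi_{\psi'}=\tfrac{a'}{\Lambda}[y]-\tfrac{b'}{\Lambda}[u].$$
Let $\varsigma=\frac1{p+1}[\delta]$, $\bar f=Tf-(\psi_a-\psi_\Lambda)v$ and $\nu=v+C_0^{\mathrm T}V[\bar f]$. Variation of constants gives the exact relations
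$$\begin{aligned}\xi&=\bar\xi_\psi+\mathcal H[\varsigma]+V[\bar f]+e^{A_\Lambda t}\xi(0),\\ w_\psi&=\mathcal D[\varsigma]+\nu+C_0^{\mathrm T}e^{A_\Lambda t}\xi(0).\end{aligned}\tag{4}$$
The observer first estimates $\psi$ and then $\mathcal H[\varsigma]$. Neither step estimates the exosystem.

**Estimation of the plant.** Let $z=\mathrm{col}\{P,Q,J\}$ collect polynomials with $\deg P\le N$ and $\deg Q,\deg J<N$. Define the regressor $\varphi\in\mathbb R^{3N+1}$ and the matrices $E$, $M_{\psi'}$ by
$$z^{\mathrm T}\varphi=\tfrac PL[y]-\tfrac QL[u]-h_{J/L},\qquad Ez=P,\qquad M_{\psi'}z=Pb'-Qa'.$$
Extension and mixing are performed as
$$\dot G=k\varphi\varphi^{\mathrm T},\quad G(0)=0,\qquad W=\frac{\mathrm{adj}\{G+e^{-2t}I\}}{\mathrm{tr}\big(E\,\mathrm{adj}\{G+e^{-2t}I\}E^{\mathrm T}\big)}.\tag{5}$$
The denominator is always positive. The estimate solves a nonsingular linear least-squares problem:
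$$\hat\psi=\arg\min_{\psi'}\big\{\mathcal J(\psi')+e^{-2t}|\psi'|^2\big\},\qquad \mathcal J(\psi')=\mathrm{tr}\big(M_{\psi'}WM_{\psi'}^{\mathrm T}\big).\tag{6}$$
Write $\tilde\psi=\hat\psi-\psi$, $X_0=1+|x_0|+\|\delta\|_\infty$ and $\varepsilon_0(t)=\|v\|_{2,t}+\|f\|_{2,t}$.

**Proposition 1.** *Under Assumptions 1–3 there is $K_m\ge1$ such that, for all $t$,*
$$\min\{1,|\tilde\psi(t)|\}\le\Delta(t):=K_m\left(\frac{\varepsilon_0(t)+X_0e^{-t}}{\sqrt{\alpha(t)}}+e^{-t}\right),\tag{7}$$
*where $\Delta=\infty$ if $\alpha=0$.*

All proofs are given in the Appendix. Note that the disturbance enters (7) only through a decaying term.

**Estimation of the state.** By (4), recovering $\varsigma$ requires an inverse of $\mathcal D$. The true inverse may be improper or unstable, but it has to be matched only at the disturbance frequencies. Define
$$\|R\|_{\mathcal D}=\beta^{-1}\|R\|_1+\|R\mathcal D\|_1 .$$

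**Lemma 1.** *There is an absolute constant $c_1$ with the following property. For all $n,m,\beta$ there is $\ell\ge m$ such that, for every unit $\psi_d$ and every disturbance satisfying Assumption 3 and Hypothesis B, some $R_*\in\mathcal F_\ell$ satisfies*
$$R_*(i\omega_j)\mathcal D(i\omega_j)=1\ \text{ for all }j,\qquad\|R_*\|_{\mathcal D}\le c_1n^2.\tag{8}$$

Thus more harmonics require a longer filter, but not a larger norm. Fix this $\ell$ and put $\varrho=2c_1n^2$.

Extend $\Phi$ to a locally Lipschitz map on an open set $U\supset\psi(D_\theta)$, by local Lipschitz extension of each entry and a smooth partition of unity. Keep its second component symmetric, and constant if it was constant. Shrink $U$ so that the largest eigenvalue of this component is simple.

For $\hat\psi\in U$, let $\hat T_I$ be the first component of $\Phi(\hat\psi)$, and let $\hat\psi_d$ be a leading unit eigenvector of the second. The vector $\hat\psi_d$ defines $\hat{\mathcal D}$ and $\hat{\mathcal H}$. At time $t$ put $\hat w=w_{\hat\psi(t)}$ and
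$$\mathcal I(R)=\max\big\{\big|F(1-R\hat{\mathcal D})[\hat w](t)\big|:\ F\in\mathcal F_{\ell+n},\ \|F\|_1\le1\big\}.$$
Here and below, estimates inside filters are frozen at their values at time $t$. The observer is
$$\begin{gathered}\hat R=\arg\min\big\{\mathcal I(R)+e^{-t}\beta^{-2}|R|^2:\ R\in\mathcal F_\ell,\ \|R\|_{\hat{\mathcal D}}\le\varrho\big\},\\ \hat\xi=\bar\xi_{\hat\psi}(t)+\hat{\mathcal H}\hat R[\hat w](t),\qquad \hat x=\chi\,\hat T_I\hat\xi .\end{gathered}\tag{9}$$
The cutoff is
$$\chi=\min\{1,\max\{0,e^t\,\mathrm{dist}(\hat\psi,U^c)-1\}\},$$
and $\hat x=0$ when $\hat\psi\notin U$. In the compact case, $\chi(\hat\psi)\in[0,1]$ is instead a fixed continuous function, compactly supported in $U$ and equal to one near $\psi(D_\theta)$.

Every filtered signal in (5) and (9) is a linear combination of $(p+1)^{-j}[y]$ and $(p+1)^{-j}[u]$ with $0\le j\le2\ell+3n$. The observer therefore consists of two chains of first-order filters, the matrix $G$, and static maps. The sign of $\hat\psi_d$ does not affect $\hat\xi$. The problem in (9) is strictly convex, and its objective and feasible ball vary continuously. Hence $\hat x$ is a continuous function of $t$, $y(t)$ and the observer state.

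Choose $\lambda\in(0,1/2]$ such that
$$|F(\infty)|+\int_0^\infty e^{\lambda\tau}|h_F|\,d\tau\le2\|F\|_1\qquad\text{for all }F\in\mathcal F_{2\ell+3n}.\tag{10}$$
This is possible because the space is finite-dimensional, and $\lambda$ depends only on $n,m,\beta$. Put
$$\varepsilon(t)=\|v\|_{\lambda,t}+\|f\|_{\lambda,t},\qquad Y(t)=\|y\|_{\lambda,t}+\|u\|_{\lambda,t}.$$

**Lemma 2.** *Let Assumptions 1–3 and Hypothesis B hold. For any $\hat\psi$ and any unit $\hat\psi_d$,*
$$|\hat\xi|\le K\beta(1+|\hat\psi|)Y,\qquad|\xi|\le K\beta(\varepsilon+Y+X_0e^{-\lambda t}).\tag{11}$$
*If $|\tilde\psi|\le1$, then with $\tilde\psi_d=\hat\psi_d-\psi_d$,*
$$|\hat\xi-\xi|\le K\beta\big(\varepsilon+\min\{1,|\tilde\psi|+\beta|\tilde\psi_d|\}Y+X_0e^{-\lambda t}\big).\tag{12}$$

Let $\beta_1=1$ if the direction $\pm\psi_d$ does not depend on $\theta$, as in [1]. Otherwise let $\beta_1=\beta$.

**Theorem 1.** *Let Assumptions 1–3 and Hypothesis A hold.*

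*(a) Under Hypothesis B, at every $t$ with $\Delta(t)\le c$ the observer (5), (6), (9) satisfies*
$$|\tilde x(t)|\le K\beta\Big(\varepsilon(t)+\min\{1,\beta_1\Delta(t)\}\,Y(t)+X_0e^{-\lambda t}\Big).\tag{13}$$
*In the compact case, (13) holds for all $t\ge0$ and for noise of any size.*

*(b) Under Hypothesis B, if $v=0$, $f=0$, $u\in\mathrm{FE}$ and $u,y$ are bounded, then $\tilde x\to0$ exponentially.*

*(c) If the observer is run with $\beta=1$, $\ell=m$ and $\varrho=1+t$, then (b) holds without Hypothesis B, provided $d(i\omega_j)\ne0$ for all $j$. This proviso is automatic when the disturbance channel has relative degree $n$.*

**Remark 1.** The length $\ell$ in Lemma 1 comes from a compactness argument, and no formula for it is given. The explicit choice $\ell=mn$, $\varrho=6(2n\beta)^m$ gives (13) with $K$ depending also on $m$ and $\beta$. Indeed, the filter
$$R_*=\sum_j\frac1{\mathcal D(i\omega_j)}\prod_{l<j}\Big(1-\frac{\mathcal D}{\mathcal D(i\omega_l)}\Big)$$
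satisfies $1-R_*\mathcal D=\prod_j(1-\mathcal D/\mathcal D(i\omega_j))$. It is therefore real, and (1) gives $\|R_*\|_{\mathcal D}\le\varrho/2$.

**Remark 2.** In (b) and (c), the excitation condition of [1] can replace $u\in\mathrm{FE}$. Suppose that a known subspace contains the true regression vector $z_*$ defined in Appendix A, and write (5), (6) in orthonormal coordinates on that subspace. Once filter transients are accounted for, finite excitation of the reduced regressor means that $\ker G(t_e)$ is spanned by $z_*$. Since $M_\psi z_*=0$, it follows that $|M_\psi z|\le\mathrm{const}\cdot\|z^{\mathrm T}\varphi\|_{2,t}$ for $t\ge t_e$. This replaces (17), and the rest of the proof is unchanged.

**Necessity.** Let $f=0$, $k=e^{-t}$ and $m\ge2$. Let $\Sigma=-\Sigma\subset\mathbb R$ be a nonempty set of possible disturbance frequencies, and put
$$\beta_*=\sup_{\theta\in D_\theta,\ \omega\in\Sigma}\frac1{|\mathcal D(i\omega)|}.$$
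An observer now means any map from records $(u,y)$ to signals $\hat x$. Call it *robustly exact* if for every bounded $u\in\mathrm{FE}$ there is $K_u$ such that
$$\limsup_{t\to\infty}|\tilde x(t)|\le K_u(1+\|y\|_\infty)\|v\|_\infty.\tag{14}$$
This must hold for all $\theta$, all bounded $v$, all disturbances of Assumption 3 with frequencies in $\Sigma$, and all bounded trajectories.

**Theorem 2.** *Consider the compact case under Assumption 2. Suppose that $a$ and $d$ have no common imaginary root for any $\theta$, which is automatic for relative degree $n$.*

*(a) A robustly exact observer exists if and only if Hypothesis A holds and $\beta_*<\infty$. In that case (5), (6), (9) with $\beta=\beta_*$ is one.*

*(b) Fix $\theta$, $\omega$ and an input that admits a bounded undisturbed trajectory $x$. Suppose an observer converges on all bounded noise-free trajectories with this $\theta$, this input and disturbance frequencies in $\{\pm\omega\}$. Then $\mathcal D(i\omega)\ne0$, and for each $\epsilon>0$ some noise with $\|v\|_\infty=\epsilon$ produces, along $x$,*
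$$\limsup_{t\to\infty}|\tilde x(t)|\ge\frac{c\,\epsilon}{|\mathcal D(i\omega)|}.$$

Three consequences hold under the assumptions of Theorem 2.

- If $\theta$ is known, take $\hat\psi=\psi$ in Lemma 2. The least noise gain of an exact observer then lies between $c\beta_*$ and $K\beta_*$ for every $m\ge2$. Arbitrarily many unknown frequencies cost only a plant-dependent factor over the worst single known frequency.
- For relative degree $r$, no imaginary zeros and $\Sigma=[-\Omega,\Omega]$, the number $\beta_*$ is of order $(1+\Omega)^{r-1}$. For $r=1$ no frequency bound is needed, even with unstable zeros.
- In the setting of [1] with $n\ge2$, an observer that converges for all frequencies cannot have a finite noise gain.

## IV. Examples

The examples are analytical. They show that, for fixed $m\ge2$, the order of the middle term in (13) cannot be improved either.

Take $k=e^{-t}$ and $u=\sigma\sum_{j=2}^{N+1}\cos jt$, so that $\alpha(\infty)=c_m\sigma^2$. Let $Y_0\ge\sigma$, and let $\epsilon$ be small. If two trajectories with the same input have outputs within $\epsilon$, the clean record of one is a noisy record of the other. Any observer then errs by at least half of their asymptotic distance in one of the two cases.

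**Example 1.** The plant of [1] is
$$\dot x_1=(\theta_1+\theta_2)x_2+\theta_1\theta_2\delta,\qquad \dot x_2=\theta_2(x_3-x_1),\qquad\dot x_3=\theta_3(u-x_2),\qquad y=x_3+v.$$
Here
$$a=p^3+\theta_2(\theta_1+\theta_2+\theta_3)p,\qquad b=\theta_3\big(p^2+\theta_2(\theta_1+\theta_2)\big),\qquad d=\pm1.$$
For $\theta_1\theta_2\theta_3(\theta_1+\theta_2)\ne0$, Assumption 2 holds and $\theta$ is a regular rational function of $\psi$. So Hypothesis A holds.

When $\delta=0$, the regression of [1] is valid, up to transients, for every value of the exosystem parameter. No input can then identify its parameter vector. Theorem 1 covers this case with unchanged constants.

Now take $\Omega>N+1$ and $\beta=1+\Omega^2$, and compare $\theta=(1,1,-1)$ with $\theta'=(1,1,s-1)$, where $0<s\le1/2$. Their steady responses to $u$ differ by at most $K_m\sigma s$. Add to each plant the disturbance that contributes $Y_0\cos\Omega t$ to the output. It contributes
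$$\Big(1-\frac{\Omega^2}{\theta_2\theta_3}\Big)Y_0\cos\Omega t$$
to $x_1$, and the two amplitudes differ by at least $\Omega^2Y_0s$. With $s=\epsilon/(K_m\sigma)$, every observer has a worst-case asymptotic error of at least
$$c_m\,\beta\,Y_0\,\epsilon/\sqrt{\alpha(\infty)}.$$
This matches (13) with $\beta_1=1$.

**Example 2.** For $\theta\in[0,1]$ let
$$\dot x_1=-2x_1+x_2+\delta,\qquad\dot x_2=-x_1+(1+\theta)u+\theta\delta,\qquad y=x_1+v.$$
The zero of the disturbance channel is now unknown. For $\beta\ge4$, constant disturbances satisfy Hypothesis B at $\theta=2/\beta$ and at $\theta'=\theta+s$, where $0<s\le\theta$.

A constant disturbance that contributes $Y_0$ to the output contributes $2Y_0-Y_0/\theta$ to $x_2$. The two values differ by at least $\beta^2Y_0s/8$. The same choice of $s$ gives the lower bound $c_m\beta^2Y_0\epsilon/\sqrt{\alpha(\infty)}$. This matches (13) with $\beta_1=\beta$.

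## V. Conclusion

For minimal plants satisfying Hypotheses A and B, the convergence result of [1] has been strengthened to an error bound under noise that is uniform over unknown exosystems. The disturbance channel may have any relative degree and unstable zeros, and the exosystem need not be identifiable. For the compact families of Theorem 2, the hypotheses are necessary as well as sufficient.

The filter length $\ell$, the rate $\lambda$ and the identification constant $K_m$ do depend on the exosystem order. Their best dependence on it has not been determined.

## Appendix

### A. Proof of Proposition 1

Two elementary facts are used. First, polynomials of bounded degree satisfy
$$c_m|q_1||q_2|\le|q_1q_2|\le K_m|q_1||q_2|,\tag{15}$$
by compactness of the unit spheres. Second, $\|F[w]\|_{2,t}\le\|F\|_\infty\|w\|_{2,t}$ for stable proper $F$. This holds by causality when $k$ is the indicator of an initial interval, and a nonincreasing $k$ is a mixture of such indicators.

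*The true regression vector.* Choose a real polynomial $\gamma$ with $\deg\gamma\le m$, $|\gamma|=1$ and $\gamma(p)\delta=0$. The product of $\gamma$ and the Laplace transform of $\delta$ is a polynomial $q_1$ of degree less than $m$. Since $|q_1(s)|\le|\gamma(s)|\|\delta\|_\infty/s$ at $s=1,\dots,m$, we have $|q_1|\le K_m\|\delta\|_\infty$.

Write $C_0^{\mathrm T}V\xi(0)=q_0/\Lambda$ and set
$$z_*=\mathrm{col}\{P_*,Q_*,J_*\}=\mathrm{col}\{\gamma a,\ \gamma b,\ dq_1+\gamma q_0\}.$$
Applying $\gamma/(p+1)^m$ to the second line of (4) gives $z_*^{\mathrm T}\varphi=\frac{\gamma}{(p+1)^m}[\nu]$. Hence
$$\|z_*^{\mathrm T}\varphi\|_{2,t}\le K_m\varepsilon_0,\qquad|z_*|\le K_mX_0,\qquad c_m\le|P_*|\le K_m.\tag{16}$$

*Elimination of the output.* For every $z$,
$$\tfrac{P_*}L[z^{\mathrm T}\varphi]-\tfrac PL[z_*^{\mathrm T}\varphi]=\tfrac{\gamma(Pb-Qa)}{L^2}[u]-h_{(P_*J-PJ_*)/L^2}.$$
Both numerators on the right have degree less than $2N$. By (2), (15) and (16),
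$$\sqrt\alpha\,|Pb-Qa|\le K_m\big(\|z^{\mathrm T}\varphi\|_{2,t}+|P|\varepsilon_0\big).\tag{17}$$

*Mixing.* Put $G_1=G+e^{-2t}I$ and $s_1=\mathrm{tr}(EG_1^{-1}E^{\mathrm T})$, so that $W=G_1^{-1}/s_1$. The Cauchy–Schwarz inequality gives
$$|P_*|^4=(z_*^{\mathrm T}E^{\mathrm T}P_*)^2\le(z_*^{\mathrm T}G_1z_*)\,s_1|P_*|^2.$$
Together with (16), this yields
$$\mathrm{tr}(WG)\le\frac{3N+1}{s_1}\le K_m(\varepsilon_0+X_0e^{-t})^2.$$
Write $W=\sum_jz_jz_j^{\mathrm T}$. Then $\sum_j|P_j|^2=1$ and $\sum_j\|z_j^{\mathrm T}\varphi\|_{2,t}^2=\mathrm{tr}(WG)$. Squaring (17) and summing over the $z_j$ gives
$$\sqrt{\mathcal J(\psi)}\le K_m\frac{\varepsilon_0+X_0e^{-t}}{\sqrt\alpha}.$$

*Removal of the common factor.* Since $a,b$ are coprime and $\deg(\hat a-a)<n$, the linear map $\tilde\psi\mapsto\hat ba-b\hat a$ is injective. Thus $|\hat ba-b\hat a|\ge c|\tilde\psi|$. Apply (15) to the identity
$$P_j(\hat ba-b\hat a)=a(P_j\hat b-Q_j\hat a)-\hat a(P_jb-Q_ja),$$
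then square and sum over $j$:
$$|\tilde\psi|\le K_m\Big(\sqrt{\mathcal J(\hat\psi)}+(1+|\tilde\psi|)\sqrt{\mathcal J(\psi)}\Big).$$
By (6), $\mathcal J(\hat\psi)\le\mathcal J(\psi)+e^{-2t}|\psi|^2$. Dividing by $1+|\tilde\psi|$ and using $\min\{1,s\}\le2s/(1+s)$ proves (7). ∎

### B. Proof of Lemma 1

Regard filters as functions of $\zeta$. The imaginary axis together with $p=\infty$ becomes the unit circle. Let $\mathcal K$ be the compact set of pairs $(\psi_d,Z)$, where $|\psi_d|=1$ and $Z$ is an $m$-tuple of points of the circle at which $|\mathcal D|\ge1/\beta$.

Repeated points are allowed. The *data* of an analytic function on $Z$ are its $m$ Hermite interpolation values, that is, its values and derivatives according to multiplicity. Fix $(\psi_d,Z)\in\mathcal K$.

*Step 1: a noncausal inverse.* By the Fejér–Riesz theorem there is $S\in\mathcal F_{n-1}$, without zeros in the closed unit disc, such that $|S(\zeta)|^2=|\mathcal D(\zeta)|^2+\beta^{-2}$ on the circle. Put $g=\mathcal D/S$. Then $\|g\|_\infty\le1$, $\|1/S\|_\infty\le\beta$, and $|g|^2\ge1/2$ on $Z$.

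Fix once and for all $\phi\in C^\infty[0,1]$ with $\phi(s)=1/s$ for $s\ge1/2$. Its expansion $\phi(s)=\sum_j\phi_j\mathrm T_j(2s-1)$ in Chebyshev polynomials has rapidly decaying coefficients. On the imaginary axis define
$$F_0=\bar g\,\phi(|g|^2)=\sum_j\phi_j\,g(-p)\,\mathrm T_j\big(2g(p)g(-p)-1\big).$$
The rational function multiplying $\phi_j$ has degree at most $(2j+1)(n-1)$ and modulus at most one. By (1),
$$\|F_0\|_1\le c_0n,\qquad c_0=2\sum_j(2j+1)|\phi_j|.$$
The values of $F_0$ and $1/g$ agree at the points of $Z$.

*Step 2: a causal inverse.* Let $\mathcal A$ be the algebra of complex stable proper rational functions. Let $\mu$ be the infimum of $\|F\|_1$ over those $F\in\mathcal A$ that have the same data as $1/g$. Apply the Hahn–Banach theorem to the quotient seminorm on the space of data. It gives a linear functional $\mathcal L$ of the data with
$$\mathcal L(1/g)=\mu,\qquad|\mathcal L(F)|\le\|F\|_1\quad(F\in\mathcal A).$$

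The functional $\mathcal L$ involves no derivatives. Suppose instead that its highest derivative at a node $\zeta_1$ has order $j\ge1$. Take a polynomial $\Pi$ vanishing to order exactly $j-1$ at $\zeta_1$ and to order $m$ at the other nodes. For $0<r<1$ put
$$B_r(\zeta)=\frac{\zeta-r\zeta_1}{1-r\bar\zeta_1\zeta}.$$
This is a first-order all-pass filter, so $\|B_r\|_1=3$, and $\mathcal L(\Pi B_r)$ is bounded in $r$. On the other hand,
$$\mathcal L(\Pi B_r)=c'B_r'(\zeta_1)+c''B_r(\zeta_1)$$
with $c'\ne0$ and $c',c''$ independent of $r$. Here $|B_r(\zeta_1)|=1$, while $|B_r'(\zeta_1)|=(1+r)/(1-r)\to\infty$ as $r\to1$. This is a contradiction.

So $\mathcal L$ is a combination of point values, and can be written as
$$\mathcal L(F)=c_\infty F(\infty)+\int_{\mathbb R}h_F(t)\,\mathcal E(t)\,dt,$$
where $\mathcal E$ is a finite sum of exponentials $e^{-i\omega t}$ with complex coefficients. Impulse responses of elements of $\mathcal A$ are dense in $L^1(0,\infty)$. Hence $|c_\infty|\le1$ and $|\mathcal E(t)|\le1$ for $t\ge0$.

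By almost periodicity, $|\mathcal E|\le1$ on all of $\mathbb R$. The bound on $\mathcal L$ therefore extends to noncausal filters, and
$$\mu=\mathcal L(1/g)=\mathcal L(F_0)\le c_0n.$$
Choose $F\in\mathcal A$ with the data of $1/g$ and $\|F\|_1<(c_0+1)n$. Then $R=F/S$ has the data of $1/\mathcal D$, and by (1),
$$\|R\|_{\mathcal D}\le\|F\|_1\big(\beta^{-1}\|1/S\|_1+\|g\|_1\big)<4(c_0+1)n^2=:c_1n^2.$$

*Step 3: a common degree.* The function $R$ is analytic near the closed disc, and $\|\zeta^j\|_1\le2j+1$ by (1). Its Taylor polynomials $R_M$ therefore converge to it both in $\|\cdot\|_1$ and uniformly near the disc.

For $(\psi_d',Z')$ near $(\psi_d,Z)$, add to $R_M$ the Hermite interpolation polynomial of $1/\mathcal D'-R_M$ on $Z'$. By Cauchy's formula for divided differences, this correction of degree less than $m$ tends to zero as $(M,\psi_d',Z')\to(\infty,\psi_d,Z)$. Thus one value of $M$ gives interpolants with $\|\cdot\|_{\mathcal D'}<c_1n^2$ throughout a neighborhood of $(\psi_d,Z)$. A finite cover of $\mathcal K$ gives $\ell$.

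If there are fewer than $m$ frequencies, repeat a node. If there are none, take $R_*=0$. Finally, the frequencies of a real disturbance form a symmetric set. Taking real parts of the coefficients therefore preserves the interpolation conditions in (8), and it does not increase the norm. ∎

### C. Proof of Lemma 2

By (10),
$$\|F[w]\|_{\lambda,t}\le2\|F\|_1\|w\|_{\lambda,t}\qquad(F\in\mathcal F_{2\ell+3n}).\tag{18}$$
In particular, $\|\hat w\|_{\lambda,t}\le K(1+|\hat\psi|)Y$. Since $\|\hat R\|_1\le\varrho\beta$, the first bound in (11) follows.

Take $R_*$ from Lemma 1, and put $e_*=(1-R_*\mathcal D)[\varsigma]$. The filter $F=(1-R_*\mathcal D)/(p+1)$ vanishes at every $i\omega_j$. Extending $\delta$ to negative times by its formula, we get
$$e_*(\tau)=-\int_\tau^\infty h_F(s)\delta(\tau-s)\,ds.$$
By almost periodicity, this extension does not increase $\|\delta\|_\infty$. So (10) gives $\|e_*\|_{\lambda,t}\le KX_0e^{-\lambda t}$.

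Let $|\tilde\psi|\le1$. By (4), $\hat w=\mathcal D[\varsigma]+\eta$, where
$$\|\eta\|_{\lambda,t}\le K\big(\varepsilon+|\tilde\psi|Y+X_0e^{-\lambda t}\big).$$

Assume first that $|\tilde\psi_d|\le1/(2n\beta)$. By (1), $\|\hat{\mathcal D}-\mathcal D\|_1\le2n|\tilde\psi_d|\le1/\beta$. Hence $\|R_*\|_{\hat{\mathcal D}}\le2\|R_*\|_{\mathcal D}\le\varrho$, so $R_*$ is feasible in (9). Put
$$\Xi=\varepsilon+(|\tilde\psi|+\beta|\tilde\psi_d|)Y+X_0e^{-\lambda t}.$$
The identities
$$\begin{aligned}(1-R_*\hat{\mathcal D})[\hat w]&=\mathcal D[e_*]+(1-R_*\mathcal D)[\eta]-R_*(\hat{\mathcal D}-\mathcal D)[\hat w],\\ \hat{\mathcal H}R_*[\hat w]-\mathcal H[\varsigma]&=(\hat{\mathcal H}-\mathcal H)R_*[\hat w]+\mathcal HR_*[\eta]-\mathcal H[e_*],\end{aligned}$$
together with (8) and (18), give
$$\mathcal I(R_*)\le K\Xi,\qquad\big|\hat{\mathcal H}R_*[\hat w](t)-\mathcal H[\varsigma](t)\big|\le K\beta\Xi.\tag{19}$$
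By optimality, $\mathcal I(\hat R)\le\mathcal I(R_*)+\varrho^2e^{-t}\le K\Xi$.

Scalar filters commute, so
$$R_*-\hat R=R_*(1-\hat R\hat{\mathcal D})-\hat R(1-R_*\hat{\mathcal D}).$$
The entries of $\hat{\mathcal H}R_*$ and $\hat{\mathcal H}\hat R$ lie in $\mathcal F_{\ell+n}$ and have $\|\cdot\|_1\le K\beta$. By the definition of $\mathcal I$,
$$\big|\hat{\mathcal H}(R_*-\hat R)[\hat w](t)\big|\le K\beta\big(\mathcal I(\hat R)+\mathcal I(R_*)\big)\le K\beta\Xi.$$
Combining this with (19), (4) and $|\bar\xi_{\hat\psi}-\bar\xi_\psi|\le K|\tilde\psi|Y$ gives $|\hat\xi-\xi|\le K\beta\Xi$. This is (12), because here $|\tilde\psi|+\beta|\tilde\psi_d|\le2$.

Taking $\hat\psi=\psi$ and $\hat\psi_d=\psi_d$ now gives the second bound in (11). In the remaining case $|\tilde\psi_d|>1/(2n\beta)$, the minimum in (12) is at least $1/(2n)$, and (12) follows from (11). ∎

### D. Proof of Theorem 1

(a) Let $\Delta\le c<1$. Then $|\tilde\psi|\le\Delta$ and $e^{-t}\le c$. For $c$ small enough, $\chi=1$ and $\hat\psi$ lies in a neighborhood of $\psi$ where $\Phi$ and the leading eigenprojector are Lipschitz.

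With a suitable sign of $\hat\psi_d$, this gives $|\hat T_I-T_I|+|\tilde\psi_d|\le K\Delta$. If the disturbance direction is constant, $\tilde\psi_d=0$. Now (13) follows from Lemma 2 and
$$\tilde x=(\hat T_I-T_I)\hat\xi+T_I(\hat\xi-\xi).$$

In the compact case the constants are uniform. Indeed, $T$, $T_I$, $\psi$ and the coprimeness constant are continuous in $\theta$, and $\Phi$ is Lipschitz near $\psi(D_\theta)$. Moreover, $\hat\psi$ and $\hat T_I$ are bounded on the support of $\chi$. So (11) always gives
$$|\tilde x|\le K\beta(\varepsilon+Y+X_0e^{-\lambda t}),$$
which implies (13) when $\Delta>c$.

(b) Here $\varepsilon=\varepsilon_0=0$, and $\alpha(t)\ge\alpha(t_e)$ for $t\ge t_e$. Thus $\Delta=O(e^{-t})$, and (13) applies for all large $t$.

(c) Lagrange interpolation in $\zeta$ gives a real $R_*\in\mathcal F_m$ with $R_*\mathcal D=1$ at the disturbance frequencies. For large $t$, $\|R_*\|_{\mathcal D}\le\varrho/2$. These are the only properties of $R_*$ used in Appendix C, where the constants grow at most polynomially in $\varrho$. Hence the exponential bound of (b) holds up to a polynomial factor in $t$. ∎

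### E. Proof of Theorem 2

Consider a signal $\mathrm{Re}\sum_js_je^{i\omega_jt}$ with distinct $\omega_j\ge0$, where $s_j$ is real if $\omega_j=0$. Averaging against $e^{-i\omega_jt}$ shows that
$$|s_j|\le2\limsup_{t\to\infty}\Big|\mathrm{Re}\sum_ls_le^{i\omega_lt}\Big|.\tag{20}$$

(b) Put $\varkappa=\mathrm{adj}\{i\omega I-A\}D$. Then $(i\omega I-A)\varkappa=a(i\omega)D$ and $C^{\mathrm T}\varkappa=d(i\omega)$. Therefore
$$|\varkappa|\ge c\Big(\frac{|a(i\omega)|}{1+|\omega|}+|d(i\omega)|\Big)\ge c(1+\omega^2)^{(n-1)/2}.$$
The last inequality holds for large $|\omega|$ because $a$ is monic. On a bounded range it holds by compactness and the absence of common imaginary roots.

For $s>0$, the signal $x'=x+s\,\mathrm{Re}(\varkappa e^{i\omega t})$ is a bounded trajectory with disturbance $s\,\mathrm{Re}(a(i\omega)e^{i\omega t})$. Its clean record is also the record of $x$ with noise $v=s\,\mathrm{Re}(d(i\omega)e^{i\omega t})$.

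On this record $\hat x-x'\to0$, so (20) gives $\limsup|\hat x-x|\ge s|\varkappa|/2$. If $d(i\omega)=0$, this contradicts convergence along $x$. Otherwise take $s=\epsilon/|d(i\omega)|$.

(a) Sufficiency follows from (13). Indeed, $\varepsilon,\varepsilon_0\le\|v\|_\infty$, $Y\le\|y\|_\infty+\|u\|_\infty$, and $\alpha(t)\ge\alpha(t_e)>0$ for large $t$.

For necessity, let a robustly exact observer be given. In the rest of the proof, constants may depend on this observer and on the following choices.

Fix $\psi^0\in\psi(D_\theta)$ and $\omega_0\in\Sigma$ with $\omega_0\ge0$. Choose distinct positive $\omega_1,\dots,\omega_N$, different from $\omega_0$, with $a^0(i\omega_j)\ne0$. By coprimeness, some $(y_0,u_0)\in\{(1,0),(0,1)\}$ satisfies
$$a^0(i\omega_0)y_0-b^0(i\omega_0)u_0\ne0.$$
Let $\mathcal B$ be a closed ball around $\psi^0$ on which all these quantities remain nonzero. For $1\le j\le N$ put
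$$\xi_j=(i\omega_jI-A_0-\psi_aC_0^{\mathrm T})^{-1}\psi_b.$$
These vectors are Lipschitz in $\psi\in\mathcal B$.

*Finiteness of $\beta_*$.* The input $\sum_{j=1}^N\cos\omega_jt$ is FE. Its undisturbed trajectories $\xi=\mathrm{Re}\sum_{j=1}^N\xi_je^{i\omega_jt}$ are uniformly bounded for $\psi\in\mathcal B$. Part (b) with $\epsilon=1$, together with (14), bounds $1/|\mathcal D(i\omega)|$ uniformly over $\omega\in\Sigma$ and $\psi(\theta)\in\mathcal B$. Finitely many such balls cover $\psi(D_\theta)$, so $\beta_*<\infty$.

*Hypothesis A.* Add $u_0\cos\omega_0t$ to the input, which remains FE. For each $\theta$ with $\psi(\theta)\in\mathcal B$, set
$$\delta_0=\frac{a(i\omega_0)y_0-b(i\omega_0)u_0}{d(i\omega_0)},\qquad\xi_0=V(i\omega_0)\big((\psi_a-\psi_\Lambda)y_0+\psi_bu_0+\psi_d\delta_0\big).$$
Then $c\le|\delta_0|\le K$ and $C_0^{\mathrm T}\xi_0=y_0$. The signal $\xi=\mathrm{Re}\sum_{j=0}^N\xi_je^{i\omega_jt}$ is a uniformly bounded trajectory with disturbance $\mathrm{Re}(\delta_0e^{i\omega_0t})$.

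For two such parameters $\theta,\theta'$, the outputs differ by at most $K|\psi-\psi'|$. Apply (14) to the clean record of $\theta'$ twice: once for $\theta'$, and once as a noisy record of $\theta$. This gives $\limsup|x-x'|\le K|\psi-\psi'|$. By (20),
$$|T_I\xi_j-T_I'\xi_j'|\le K|\psi-\psi'|,\qquad j=0,\dots,N.\tag{21}$$

The vectors $\xi_1,\dots,\xi_N$ span $\mathbb C^n$. Otherwise a nonzero row vector would annihilate $(pI-A_0-\psi_aC_0^{\mathrm T})^{-1}\psi_b$ at $n$ points, hence identically, contradicting controllability. By compactness, the matrix $[\xi_1\ \cdots\ \xi_N]$ has a uniformly bounded right inverse. Since $T_I'$ is bounded, (21) for $j\ge1$ gives
$$|T_I-T_I'|\le K|\psi-\psi'|.$$

Then (21) for $j=0$ gives $|\xi_0-\xi_0'|\le K|\psi-\psi'|$, and so
$$|\psi_d\delta_0-\psi_d'\delta_0'|\le K|\psi-\psi'|.$$
The map $s\mapsto ss^*/|s|^2$ is Lipschitz on $\{s\in\mathbb C^n:|s|\ge c\}$, and it sends $\psi_d\delta_0$ to $\psi_d\psi_d^{\mathrm T}$. Hence both $T_I$ and $\psi_d\psi_d^{\mathrm T}$ are well-defined Lipschitz functions of $\psi$ on $\mathcal B\cap\psi(D_\theta)$. This is Hypothesis A. ∎
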